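# SHARP LOCAL DETECTION LIMITS FOR CHANGE-POINT SCANS WITH FINITELY MANY QUADRATIC CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multichannel change-point scan can be improved by redesigning its features or by adding channels. We determine how far these steps can go against local changes in independent observations. Consider $L$ quadratic cumulative-sum channels whose fitted features converge and span at most $q$ dimensions. They are combined by a monotone rule with convex acceptance regions and calibrated by permutation. To detect a change in any one of $N$ orthonormal directions, the best such scan needs energy
$$(2+o(1))\,N\sqrt{\frac{\log L}{\bar qL}},\qquad \bar q=\min(q,N),$$
as $L\to\infty$ with $\bar q\ge L(\log L)^{11}$. An equally weighted maximum of trace-standardized frequency bands, compressed to the available dimension, attains this constant. A companion theorem treats changes of unknown scale. In the Gaussian limit experiment, it gives the rate of Sobolev adaptation with $L$ such channels and shows that the iterated-logarithm rate requires order $\log n$ of them.

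## 1 INTRODUCTION

A sequence of wind directions can change in its third circular harmonic while the first two stay fixed, and the analyst rarely knows which harmonic will move. Anonymous (2027), our source paper, addresses such changes with a jointly calibrated maximum of standardized cumulative-sum (CUSUM) channels. In its third-harmonic experiment, a six-mode diffusion scan has power 0.170. Splitting the same coordinates into frequency bands raises this to 0.996, as does using residual distance features. The source identifies three design criteria: retained contrast, allocation of variance and the cost of the joint search. It leaves open whether a better representation could go much further.

Kernel testing provides upper bounds for related designs. Aggregated tests adapt to smoothness using logarithmically many bandwidths or regularization levels (Schrab et al., 2023; Hagrass et al., 2024). Other tests combine kernels through a soft maximum (Biggs et al., 2023) or a Mahalanobis norm (Chatterjee and Bhattacharya, 2023), and kernel approximations reduce computation (Choi et al., 2026).

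Existing lower bounds measure other resources. Minimax bounds apply to all tests (Spokoiny, 1996; Ingster and Suslina, 2003), as does the theorem of Janssen (2000) that high local power is confined to finitely many directions. They therefore cannot distinguish a few channels from many. Gregory (1980) studies the efficiency of individual quadratic tests, Arias-Castro (2012) restricts linear measurements, and Szabó et al. (2023) restrict communication. We know of no earlier sharp lower bound in terms of the number of arbitrary quadratic channels.

We prove such a bound for convergent features and monotone convex aggregation, in the source's regime of local alternatives. The channels may have infinite rank, and their operators need not commute or be aligned with the changes. When $L$ is large and the dimension per channel is at least $(\log L)^{11}$, the source's three criteria combine into one formula, and its frequency bands are optimal to first order.

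The proof replaces a change by a small perturbation of the noise covariance that every channel sees in almost the same way. The original changes may be easy to detect from the full data, whereas a mixture of their replacements is undetectable by any test. A dimension-free anti-concentration inequality absorbs the replacement error across all channels and splits.

Section 2 defines the scans and their local power, and Section 3 states the detection limits. The appendices contain the proofs.

## 2 QUADRATIC CHANNELS AND THEIR LOCAL POWER

### 2.1 MODEL AND LOCAL CHANGES

Let $\nu$ be a probability law on a Polish space and let $\mathcal H$ be the mean-zero subspace of $L^2(\nu)$. We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For self-adjoint operators, $\langle M,M'\rangle=\operatorname{tr}(MM')$.

Fix a trim $\eta\in(0,1/2)$, a change fraction $\theta\in(\eta,1-\eta)$, a level $\alpha\in(0,1)$ and a target power $\beta\in(\alpha,1)$. Fix also a number $B$ of permutations with $\alpha(B+1)\ge1$, and put $\mathcal I=[\eta,1-\eta]$.

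For bounded $h\in\mathcal H$, the observations $Z_1,\dots,Z_n$ are independent, and $Z_i$ has $\nu$-density
$$1+\frac{\mathbf 1\{i\le\lfloor n\theta\rfloor\}-\theta}{\sqrt{n\theta(1-\theta)}}\,h. \tag{1}$$
The *energy* of the change is $|h|^2$, and $h=0$ is the null. The source's circle densities $(1\pm a\cos jx)/(2\pi)$, with $\theta=1/2$, correspond to energy $na^2/2$.

### 2.2 AGGREGATION AND CALIBRATION

A *channel* is a map $\widehat\psi_n$ into a separable Hilbert space, fitted from the unordered sample. We require it to converge: under the null,
$$\frac1n\sum_{i=1}^n|\widehat\psi_n(Z_i)-\psi(Z_i)|^2\xrightarrow{\mathbb P}0$$
for a fixed square-integrable map $\psi$, after an isometry if necessary. Standardizers are absorbed into $\widehat\psi_n$. This covers the source's fixed diffusion, distance and residual channels under its nondegeneracy conditions. It also covers Nyström channels whenever their fitted maps converge.

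The curve of a channel at $r=k/n\in\mathcal I$ is
$$Q_n(r)=\frac1{nr(1-r)}\Big|\sum_{i\le k}\widehat\psi_n(Z_i)-r\sum_{i\le n}\widehat\psi_n(Z_i)\Big|^2,$$
interpolated linearly and extended constantly to the ends of $\mathcal I$. Its *operator* is $K=\Gamma^*\Gamma$, where $\Gamma h=\int h\psi\,d\nu$. This operator is positive and trace class. Under trace standardization, $\langle h,Kh\rangle/n$ is the source's leading signal fraction.

A *scan* consists of $L$ channels and a continuous, nondecreasing functional $\Phi$ on $C(\mathcal I;\mathbb R^L)$ with convex sublevel sets. Its statistic is $\Phi$ applied to the $L$ curves, and it is calibrated by the plus-one $p$-value from $B$ uniform permutations. We assume that the limiting null law of the statistic is continuous. This is automatic for the source's weighted maximum if some operator is nonzero (Appendix A.1). Sums, soft maxima and maxima of separately recalibrated channels also have the required form.

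The *feature dimension* is the dimension of the span of the ranges of $K_1,\dots,K_L$. It is at most the total number of scalar coordinates.

Let $\mathbb B$ be a standard cylindrical Brownian bridge on $\mathcal H$, and put
$$W(r)=\frac{\mathbb B(r)}{\sqrt{r(1-r)}},\qquad \rho(r)=\frac{r\wedge\theta-r\theta}{\sqrt{r(1-r)\theta(1-\theta)}}\in\Big[\frac\eta{1-\eta},1\Big].$$
The *Gaussian experiment* has curves
$$Q^h_\ell(r)=\big\langle W(r)+\rho(r)h,\;K_\ell\{W(r)+\rho(r)h\}\big\rangle. \tag{2}$$

**Lemma 2.1.** *Under (1), the rejection probability of a scan converges to*
$$\operatorname{Pow}(h)=\mathbb P\{\Phi(Q^h)>\widehat t\,\},$$
*where $\widehat t$ is the $\lfloor\alpha(B+1)\rfloor$-th largest of $B$ independent copies of $\Phi(Q^0)$, independent of $Q^h$. In particular, $\operatorname{Pow}(0)\le\alpha$.*

Thus $n\to\infty$ first, and the limits in $L$ below concern this local power. Since $\Phi$ may use only the split $r=\theta$, our lower bounds also apply to two-sample tests.

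## 3 THEORETICAL RESULTS

### 3.1 RETENTION, ALLOCATION AND SEARCH

Let $e_1,\dots,e_N\in\mathcal H$ be bounded and orthonormal. Define $R^*(N,q,L)$ as the infimum of energies $R$ for which some scan, with at most $L$ channels and feature dimension at most $q\le\infty$, satisfies
$$\min_{j\le N}\operatorname{Pow}(\sqrt R\,e_j)\ge\beta.$$

**Theorem 3.1.** *Put $\bar q=\min(q,N)$. As $L\to\infty$, uniformly over $\nu$, the system $(e_j)$ and all $N,q$ with $\bar q\ge L(\log L)^{11}$,*
$$R^*(N,q,L)=(1+o(1))\cdot\frac N{\bar q}\cdot\sqrt{\frac{\bar q}L}\cdot2\sqrt{\log L}. \tag{3}$$
*The bound is attained by an equally weighted maximum of trace-standardized channels, each a projection within one of $L$ nearly equal bands of the $e_j$. If $q\ge N$ and $L$ divides $N$, the channels are the bands themselves.*

The first factor in (3) is the cost of retaining only a fraction $\bar q/N$ of the energy. The second is the noise in a channel of dimension $\bar q/L$, and the third is the cost of searching $L$ channels. In this range, no choice of landmarks, residualization or whitening improves the constant.

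For $L=\lfloor N^\gamma\rfloor$ with $0<\gamma<1$, even infinite-dimensional features need energy $(2+o(1))\sqrt{\gamma N^{1-\gamma}\log N}$. The best unrestricted test needs only $(2+o(1))\log N$ (Ingster and Suslina, 2003). Some condition on $\bar q/L$ is therefore necessary, because (3) would fall below this information bound at $N=q=L$.

The gain in (3) cannot be obtained by adding diffusion times.

**Proposition 3.2.** *There are $c,N_0>0$, depending only on $\alpha,\beta,\eta$, with the following property. Suppose $N\ge N_0$ and every channel satisfies $K_\ell e_j=k_{\ell j}e_j$ with $k_{\ell1}\ge\dots\ge k_{\ell N}$. Then, whatever the number of channels, $\operatorname{Pow}(\sqrt R\,e_N)<\beta$ for all $R\le c\sqrt N$.*

The hypothesis holds for exact or spectrally truncated heat channels when $\nu$ is normalized volume on a closed connected manifold and the $e_j$ are ordered Laplace eigenfunctions. In the range of Theorem 3.1 with $q\ge N$, bands therefore improve on every such heat scan by a factor at least of order $\sqrt{L/\log L}$.

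### 3.2 THE NUMBER OF CHANNELS NEEDED FOR ADAPTATION

Let $\mathcal E_1,\dots,\mathcal E_N\subset\mathcal H$ be mutually orthogonal spaces of bounded functions, with finite dimensions $D_j$. If $j$ were known, the detection energy in $\mathcal E_j$ would be of order $\sqrt{D_j}$. Define $R^\dagger$ as the infimum of $R$ for which some scan with at most $L$ channels satisfies $\operatorname{Pow}(h)\ge\beta$ for every $j$ and every $h\in\mathcal E_j$ with $|h|^2=R\sqrt{D_j}$.

**Theorem 3.3.** *As $L\to\infty$, uniformly over $N\ge L$ and all such spaces with $\min_jD_j\ge(\log L)^{11}$,*
$$(2-o(1))\sqrt{(N/L)\log L}\;\le\;R^\dagger\;\le\;(2+o(1))\sqrt{\lceil N/L\rceil\log L}.$$

The proof yields an adaptive rate in the Gaussian experiment (2) with $h=\sqrt n f$, where the operators may depend on $n$. Call $\mathcal A\subset C(\mathcal I;\mathbb R^L)$ an *acceptance set* if it is closed, convex and decreasing. Decreasing means that $x\in\mathcal A$ and $y\le x$ imply $y\in\mathcal A$. An *$L$-channel test* accepts when its curves lie in such a set.

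For an orthonormal basis $(e_k)_{k\ge1}$ of an infinite-dimensional $\mathcal H$, let
$$\mathcal S_s=\Big\{f:\sum_kk^{2s}\langle f,e_k\rangle^2\le1\Big\},\qquad \varrho_{n,L}(s)=\bigg(\frac1n\sqrt{\frac{\log n\,\log(2L)}L}\bigg)^{2s/(4s+1)}.$$

**Corollary 3.4.** *Fix $0<s_1<s_2$. There are $c_0,c,C>0$ such that the following holds in the Gaussian experiment for large $n$ and all $1\le L\le c_0\log n$.*

*(i) Some level-$\alpha$ $L$-channel test has power at least $\beta$ for every $s\in[s_1,s_2]$ and every $f\in\mathcal S_s$ with $|f|\ge C\varrho_{n,L}(s)$.*

*(ii) Every level-$\alpha$ $L$-channel test has power below $\beta$ for some $s\in[s_1,s_2]$ and some $f\in\mathcal S_s$ with $|f|\ge c\varrho_{n,L}(s)$.*

A bounded number of channels thus pays the factor $\sqrt{\log n}$ for adaptation. The optimal factor $\sqrt{\log\log n}$ of Spokoiny (1996) is attained with order $\log n$ channels, and cannot be attained with $o(\log n)$.

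## 4 CONCLUSION

Within the stated class and range, retained contrast, variance allocation and search cost determine the local detection boundary with its exact constant. Frequency bands attain that boundary.

Three questions remain open. The exponent 11 is not optimized, and we do not determine the constant for smaller $\bar q/L$. Corollary 3.4 is proved only in the Gaussian experiment; a version for sampled observations would require approximations uniform over kernels that change with $n$. Finally, the argument uses monotonicity, so it does not cover Mahalanobis combinations of the channel statistics.

# APPENDIX

Appendix A states the supporting results, and Appendix B proves the auxiliary lemmas. Appendix C proves the central Gaussian comparison, from which Appendix D derives the main results. Throughout, $\lambda=\log L$. A scan with fewer than $L$ channels is padded with zero channels.

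## A SUPPORTING THEORETICAL RESULTS

### A.1 NOTATION AND GAUSSIAN INEQUALITIES

Put $X=W(\theta)$ and $U(r)=W(r)-\rho(r)X$. Then $X$ is standard Gaussian and independent of $U$. Write
$$Q(x)_\ell(r)=\big\langle\rho(r)x+U(r),\,K_\ell\{\rho(r)x+U(r)\}\big\rangle,$$
so that $Q^h=Q(X+h)$. Each coordinate is convex and even in $(x,U)$. Hence $\{(x,U):Q(x)\in\mathcal A\}$ is closed, convex and symmetric for every acceptance set $\mathcal A$.

We use three published facts. The first two concern a centered Gaussian measure $\mu$ on a separable Banach space and closed convex sets $C_0,C_1$.

**(G1)** For $0<t<1$, $\mu\{(1-t)C_0+tC_1\}\ge\mu(C_0)^{1-t}\mu(C_1)^t$ (Borell, 1974).

**(G2)** If both sets are symmetric, $\mu(C_0\cap C_1)\ge\mu(C_0)\mu(C_1)$ (Royen, 2014). The finite-dimensional theorem extends because each set is a countable intersection of symmetric slabs.

**(G3)** For positive trace-class $K$ and $0<s<1/(2\|K\|)$,
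$$\log\mathbb E e^{s(\langle X,KX\rangle-\operatorname{tr}K)}\le\frac{s^2\|K\|_2^2}{1-2s\|K\|}.$$
The resulting Chernoff bound at $2\|K\|_2\sqrt t+2\|K\|t$ is $e^{-t}$, and the lower tail at $2\|K\|_2\sqrt t$ is at most $e^{-t}$ (Laurent and Massart, 2000, Lemma 1).

For a weighted maximum with a nonzero operator, $\Phi(Q^0)>0$ almost surely. Its distribution function is positive on $(0,\infty)$, since centered Gaussian balls have positive mass, and log-concave by (G1). It is therefore continuous, as claimed in Section 2.2.

### A.2 THE COMPARISON AND ITS AUXILIARY LEMMAS

All our lower bounds follow from inequalities of the form
$$\int\mathbb P(Q^h\in\mathcal A)\,\pi(dh)\ge\mathbb P(Q^0\in\mathcal A)-\varepsilon\quad\text{for every acceptance set }\mathcal A, \tag{4}$$
where $\pi$ is a law on a given finite set. Applying (4) to $\{\Phi\le\widehat t\}$, conditionally on $\widehat t$, gives
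$$\int\operatorname{Pow}(h)\,\pi(dh)\le\alpha+\varepsilon. \tag{5}$$

It suffices to prove (4) when $\mathcal H$ has finite dimension. To see this, replace $K_\ell$ by $P_dK_\ell P_d$, where the finite-rank projections $P_d\uparrow I$ fix the finitely many vectors involved. By Doob's inequality, the truncated curves converge uniformly in probability. Pass to a subsequence along which the laws $\pi_d$ converge, and apply (4) to $\mathcal A+t\mathbf 1$. Let $d\to\infty$ and then $t\downarrow0$.

**Proposition A.1 (Gaussian comparison).** *Fix $\delta,\varepsilon\in(0,1)$ and $C_0>0$, and let $L\ge L_0(\delta,\varepsilon,C_0,\eta)$. Let $(J,h)$ be a finitely supported random pair with $h\in\mathcal H$, and put $H_J=\mathbb E(h\otimes h\mid J)$. Suppose that, for every self-adjoint Hilbert–Schmidt operator $M$,*

*(C1) $\mathbb E\langle H_J,M\rangle^2\le4(1-\delta)\lambda L^{-1}\|M\|_2^2$;*

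*(C2) $\mathbb E\langle h\otimes h-H_J,M\rangle^2\le C_0\lambda^{-3}L^{-1}\|M\|_2^2$;*

*(C3) $\mathbb E(h\otimes h)\preceq C_0\lambda^{-5}L^{-1}I$.*

*Then, for any positive trace-class $K_1,\dots,K_L$, some law $\pi$ on the support of $h$ satisfies (4).*

The next three lemmas are finite dimensional, with constants independent of the dimension. For a positive matrix $G$, let $v_G$ be the curve with coordinates $\rho(r)^2\langle G,K_\ell\rangle$.

**Lemma A.2 (Anti-concentration).** *For every $\varepsilon\in(0,1)$ there is $s_0>0$, depending only on $\varepsilon$, with the following property. Let $\widetilde X\sim N(0,\Sigma)$ be independent of $U$, with $\Sigma\succeq I/2$. If $G\succeq0$ and $\|G\|_2\le s_0$, then every acceptance set satisfies*
$$\mathbb P\{Q(\widetilde X)+s_0v_G\in\mathcal A\}\ge\mathbb P\{Q(\widetilde X)\in\mathcal A\}-\varepsilon.$$

**Lemma A.3 (Positive domination).** *Let $T$ be a linear map from $\operatorname{span}(K_1,\dots,K_L)$ into a Hilbert space, with Hilbert–Schmidt norm $\kappa$. There is $G\succeq0$ with $\|G\|_2\le2\kappa$ and $\langle G,K_\ell\rangle\ge|TK_\ell|$ for all $\ell$.*

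**Lemma A.4 (Undetectable mixtures).** *Fix $\delta\in(0,1)$ and $C>0$. Let $\Delta,\Delta'$ be independent copies of a random symmetric matrix with*
$$\|\Delta\|_2^2\le4(1-\delta/2)\lambda,\qquad\|\Delta\|\le2/\lambda,\qquad\mathbb E\langle\Delta,\Delta'\rangle^2\le C\lambda^2/L.$$
*The total variation distance between the mixture $\mathbb E\,N(0,I+\Delta)$ and $N(0,I)$ tends to zero as $L\to\infty$, uniformly over such laws.*

The last lemma supplies all the upper bounds.

**Lemma A.5 (Power of a weighted maximum).** *Fix $\delta,\varepsilon\in(0,1)$ and let $L\ge L_0(\delta,\varepsilon,\eta)$. Suppose $\|K_\ell\|_2\le\sigma$ and $\|K_\ell\|\le\omega$ for all $\ell$, where $\sigma,\omega>0$. Put*
$$x=2(1+\delta)^2(\sigma\sqrt\lambda+\omega\lambda),\qquad\Phi(Q)=\max_\ell\sup_{r\in\mathcal I}\frac{Q_\ell(r)}{\operatorname{tr}K_\ell+x}.$$
*Then $\mathbb P\{\Phi(Q^0)>1\}\le\varepsilon$. If $\max_\ell\langle h,K_\ell h\rangle\ge(1+\delta)x$, then $\mathbb P\{\Phi(Q^h)\le1\}\le\varepsilon$, and hence $\operatorname{Pow}(h)\ge1-(B+1)\varepsilon$.*

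## B PROOFS OF THE LOCAL LIMIT AND AUXILIARY LEMMAS

*Proof of Lemma 2.1.* **Step 1: remove the fit.** Let $y_1,\dots,y_n$ sum to zero, and let $S_k$ be their partial sums in uniformly random order. Doob's inequality for the martingale $S_k/(n-k)$ gives
$$\mathbb E\max_{k\le(1-\eta)n}|S_k|^2\le C_\eta\sum_i|y_i|^2;$$
this is Lemma F.4 of the source. Under the null, condition on the unordered sample and apply the bound to the centered values of $\widehat\psi_n-\psi$. In the observed order and in each permuted order, replacing $\widehat\psi_n$ by $\psi$ changes the normalized CUSUM by $o_{\mathbb P}(1)$, uniformly on $\mathcal I$.

**Step 2: the joint null limit.** Each of the $B+1$ CUSUM processes of $(\psi_1,\dots,\psi_L,h)$ converges to a Brownian bridge by the Hilbert-space invariance principle. The collection is therefore tight.

Given the permutations, its finite-dimensional projections are normalized sums of independent centered variables with bounded weights. The weight of observation $i$ at $r$ is the indicator that its position is at most $nr$, minus $\lfloor nr\rfloor/n$. For two different orders, the average product of the weights has mean zero and variance $O(1/n)$. Lindeberg's theorem shows that the limiting bridges are independent.

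**Step 3: local alternatives.** Since $h$ is bounded, a Taylor expansion shows that the log likelihood ratio of (1) converges, jointly with the bridges, to $\langle W(\theta),h\rangle-|h|^2/2$. Contiguity preserves Step 1. Le Cam's third lemma (van der Vaart and Wellner, 1996, Section 3.10) shifts the observed process by $\rho(r)h$ and leaves the permuted processes unchanged. Ties have probability zero because the null law is continuous. The continuous mapping theorem gives the limit, and exchangeability gives $\operatorname{Pow}(0)\le\alpha$. ∎

*Proof of Lemma A.2.* Put $F(s)=\mathbb P\{Q(\widetilde X)+sv_G\in\mathcal A\}$. We may assume $F(0)\ge\varepsilon$, and we take $s_0\le\varepsilon/2$.

**Step 1: add symmetric noise.** Let $Y\sim N(0,G)$ be independent of everything else. The Kullback–Leibler divergence of $N(0,\Sigma+G)$ from $N(0,\Sigma)$ is at most
$$\tfrac14\|\Sigma^{-1/2}G\Sigma^{-1/2}\|_2^2\le\|G\|_2^2.$$
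By Pinsker's inequality, each event $\{Q(\widetilde X\pm Y)\in\mathcal A\}$ has probability at least $\varepsilon/2$. By (G2), both occur with probability at least $2a$, where $a=\varepsilon^2/8$.

When both occur, convexity of $\mathcal A$ and the parallelogram identity imply the event
$$\mathcal D=\Big\{Q(\widetilde X)+\big(\rho(r)^2\langle Y,K_\ell Y\rangle\big)_{\ell,r}\in\mathcal A\Big\}.$$
Consequently $\mathbb P(\mathcal D\mid\widetilde X,U)\ge a$ with probability at least $a$.

**Step 2: obtain a deterministic margin.** If $\langle G,K_\ell\rangle>0$, then $\langle Y,K_\ell Y\rangle/\langle G,K_\ell\rangle$ is a convex combination of independent $\chi_1^2$ variables. Its Laplace transform at $t$ is at most $(1+2t)^{-1/2}$. Taking $t=1/(2u)$ shows that it is at most $u$ with probability at most $\sqrt{3u}$.

Choose $u=a^2/12$, so that $\sqrt{3u}=a/2$. Whenever $\mathbb P(\mathcal D\mid\widetilde X,U)\ge a$, every $\ell$ satisfies
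$$\mathbb E\big(\langle Y,K_\ell Y\rangle\mid\mathcal D,\widetilde X,U\big)\ge(u/2)\langle G,K_\ell\rangle.$$
Average the curve defining $\mathcal D$ under this conditional law. Since $\mathcal A$ is closed, convex and decreasing, we obtain $Q(\widetilde X)+(u/2)v_G\in\mathcal A$. Thus $F(u/2)\ge a$.

**Step 3: interpolate.** The condition $Q(x)+sv_G\in\mathcal A$ is jointly convex in $(x,U,s)$, so $F$ is log-concave by (G1). Hence $F(s)\ge F(0)a^{2s/u}$ for $0\le s\le u/2$. Choose $s_0\le u/2$ with $a^{2s_0/u}\ge1-\varepsilon$. ∎

*Proof of Lemma A.3.* We use the Gaussian averaging argument behind the little Grothendieck inequality (Pisier, 2012). Discard zero operators. Positivity gives $\langle K_\ell,K_{\ell'}\rangle\ge0$, so
$$\Big\|\sum_\ell\pm w_\ell K_\ell\Big\|_2\le\Big\|\sum_\ell w_\ell K_\ell\Big\|_2$$
for all weights $w_\ell\ge0$ and all signs. For a standard Gaussian vector $g$ in the range of $T$, we have $\mathbb E\|T^*g\|_2\le\kappa$. Therefore
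$$\sum_\ell w_\ell|TK_\ell|=\sqrt{\pi/2}\;\mathbb E\sum_\ell w_\ell|\langle T^*g,K_\ell\rangle|\le2\kappa\Big\|\sum_\ell w_\ell K_\ell\Big\|_2.$$

Now minimize the coercive function $\frac12\|\sum_\ell w_\ell K_\ell\|_2^2-\sum_\ell w_\ell|TK_\ell|$ over $w\ge0$. At a minimizer, put $G=\sum_\ell w_\ell K_\ell$. The first-order conditions give $\langle G,K_\ell\rangle\ge|TK_\ell|$ and $\|G\|_2^2=\sum_\ell w_\ell|TK_\ell|\le2\kappa\|G\|_2$. ∎

*Proof of Lemma A.4.* We use the truncated second-moment method (Ingster and Suslina, 2003). Let $\Lambda_\Delta$ be the likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$. Under the former law, $\log\Lambda_\Delta$ is distributed as
$$\tfrac12\langle X,\Delta X\rangle-\tfrac12\log\det(I+\Delta).$$
Its mean is at most $\|\Delta\|_2^2/\{4(1-\|\Delta\|)\}\le(1-\delta/3)\lambda$ for large $L$, and its variance is $\|\Delta\|_2^2/2\le2\lambda$. By Chebyshev's inequality,
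$$\widetilde\Lambda_\Delta=\Lambda_\Delta\mathbf 1\{\Lambda_\Delta\le L^{1-\delta/4}\}$$
has null expectation $1-o(1)$.

Gaussian integration gives $\mathbb E_0\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\Delta\Delta')^{-1/2}$. Since $\|\Delta\Delta'\|_2\le4\lambda^{-1/2}$, expanding the logarithm shows that this equals $\exp\{\frac12\langle\Delta,\Delta'\rangle+O(1/\lambda)\}$. It is thus $1+o(1)$ when $|\langle\Delta,\Delta'\rangle|\le1/\lambda$.

The remaining pairs have probability at most $C\lambda^4/L$, and for them $\mathbb E_0\widetilde\Lambda_\Delta\widetilde\Lambda_{\Delta'}\le L^{1-\delta/4}$. The average of $\widetilde\Lambda_\Delta$ over $\Delta$ therefore has null mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to one in $L^1$, and it differs from the mixture likelihood ratio by $o(1)$ in $L^1$. ∎

*Proof of Lemma A.5.* Write $W(r)=b(u)/\sqrt u$, where $u=r/(1-r)$ and $b$ is a cylindrical Brownian motion. Then $Q^0_\ell(r)-\operatorname{tr}K_\ell=M(u)/u$ for the martingale
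$$M(u)=\langle b(u),K_\ell b(u)\rangle-u\operatorname{tr}K_\ell.$$
Cover the range of $u$ by $C_{\eta,\delta}$ intervals $[u_1/(1+\delta),u_1]$. On such an interval, $M(u)/u>x$ implies $M(u)/u_1>x/(1+\delta)$. Doob's inequality for $e^{sM/u_1}$ and (G3), with $t=(1+\delta)\lambda$, bound this probability by $L^{-1-\delta}$. A union bound over intervals and channels proves the null claim.

Suppose $m=\langle h,K_\ell h\rangle\ge(1+\delta)x$. The variable $Q_\ell^h(\theta)$ has mean $\operatorname{tr}K_\ell+m$ and variance at most $2\sigma^2+4\omega m=O(m^2/\lambda)$. Chebyshev's inequality proves the alternative claim. A union bound over the observed statistic and its $B$ null copies gives the power bound. ∎

## C PROOF OF THE GAUSSIAN COMPARISON

*Proof of Proposition A.1.* We work in finite dimension. Constants $C$ depend only on $\delta,C_0,\eta$.

**Step 1: construct the covariance perturbation.** Let $(F_a)$ be a Hilbert–Schmidt orthonormal basis of $\mathcal V=\operatorname{span}(K_1,\dots,K_L)$. The matrix $S=\sum_aF_a^2$ does not depend on the basis, and $\operatorname{tr}S\le L$. Let $\Pi$ be its spectral projection for eigenvalues at most $\lambda^{-7}$. Removing a small subspace to regularize several quadratic forms is in the spirit of De et al. (2014).

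Diagonalize the quadratic form $F\mapsto\|\Pi F\Pi\|_2^2$ on $\mathcal V$. We may then assume that the matrices $F_a'=\Pi F_a\Pi$ are mutually orthogonal. Call $a$ *retained* if $\|F'_a\|_2^2\ge\lambda^{-4}$. Define $\Delta=\Delta_J$ as the orthogonal projection of $H_J$ onto the span of the retained $F_a'$.

Expanding $\Delta$ in this span and applying Cauchy–Schwarz gives
$$|\Delta y|^2\le\|\Delta\|_2^2\,\lambda^4\sum_a|F_a'y|^2\le\lambda^{-3}\|\Delta\|_2^2|y|^2. \tag{6}$$
The span has dimension at most $L$. By (C1), for an independent copy $\Delta'$,
$$\mathbb E\|\Delta\|_2^2\le4(1-\delta)\lambda,\qquad\mathbb E\langle\Delta,\Delta'\rangle^2=\mathbb E\langle H_J,\Delta'\rangle^2\le16\lambda^2/L. \tag{7}$$

**Step 2: bound the replacement error.** Define a linear map on $\mathcal V$ by
$$TK=\big(\langle h\otimes h-\Delta,K\rangle,\;Kh,\;K\Delta\big),$$
using the Hilbert–Schmidt norm in the last coordinate. Let $\kappa^2=\sum_a|TF_a|^2$ and $\xi=\langle h,Sh\rangle$. By (C3), $\mathbb E\xi\le C_0\lambda^{-5}$.

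The second coordinate contributes $\xi$ to $\kappa^2$. Since $\Delta=\Pi\Delta\Pi$, the third contributes $\operatorname{tr}(\Delta S\Delta)\le\lambda^{-7}\|\Delta\|_2^2$. For the first, write
$$\langle h\otimes h-\Delta,F_a\rangle=\langle h-\Pi h,F_a(h+\Pi h)\rangle+\langle h\otimes h-H_J,F_a'\rangle+\langle H_J-\Delta,F_a'\rangle.$$
We bound the sum over $a$ of the squares of each term.

- For the first term, the sum is at most $|h-\Pi h|^2\langle h+\Pi h,S(h+\Pi h)\rangle\le4\lambda^7\xi^2$.
- For the second, its expectation is at most $C_0\lambda^{-3}$ by (C2).
- The third term vanishes for retained $a$ and equals $\langle H_J,F'_a\rangle$ otherwise. By (C1), the expected sum is at most $4\lambda^{-3}$.

By (7) and Markov's inequality, $\|\Delta\|_2^2\le4(1-\delta/2)\lambda$ with probability at least $\delta/2$. Apply Markov's inequality also to $\xi$ and to the last two sums. This gives an event $\mathcal G$, determined by $(J,h)$ and of probability at least $\delta/4$, on which
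$$\|\Delta\|_2^2\le4(1-\delta/2)\lambda,\qquad\|\Delta\|\le2/\lambda,\qquad\kappa\le C\lambda^{-3/2}. \tag{8}$$
The middle bound follows from (6). Let $\pi$ be the law of $h$ conditional on $\mathcal G$.

**Step 3: couple the two experiments.** Fix $(J,h)$ in $\mathcal G$. Put $A=(I+\Delta)^{1/2}-I$ and $\widetilde X=X+AX$, so that $\widetilde X\sim N(0,I+\Delta)$.

For $K=K_\ell$, let $\widetilde K=KA+AK+AKA$. Since $A=\Delta\{I+(I+\Delta)^{1/2}\}^{-1}$,
$$\operatorname{tr}\widetilde K=\langle\Delta,K\rangle,\qquad\|\widetilde K\|_2\le3\|KA\|_2\le3\|K\Delta\|_2.$$
Expanding the squares, with $\rho=\rho(r)$, gives
$$\begin{aligned}Q(X+h)_\ell(r)-Q(\widetilde X)_\ell(r)={}&\rho^2\langle h\otimes h-\Delta,K\rangle+2\rho\langle W(r),Kh\rangle\\&-\rho^2\{\langle X,\widetilde KX\rangle-\operatorname{tr}\widetilde K\}-2\rho\langle U(r),KAX\rangle.\end{aligned}$$

A scalar Brownian bridge exceeds $t$ in absolute value with probability at most $2e^{-2t^2}$. Hence, for any fixed $y$, both $\sup_r|\langle W(r),y\rangle|$ and $\sup_r|\langle U(r),y\rangle|$ are at most $C\sqrt\lambda\,|y|$ with probability $1-O(L^{-2})$. Apply this to $y=Kh$ and, conditionally on $X$, to $y=KAX$.

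By (G3), with probability $1-O(L^{-2})$,
$$|KAX|\le C\sqrt\lambda\,\|KA\|_2,\qquad|\langle X,\widetilde KX\rangle-\operatorname{tr}\widetilde K|\le C\lambda\|\widetilde K\|_2.$$
For the second bound, treat the positive and negative parts of $\widetilde K$ separately. A union bound over channels shows that, with probability $1-O(1/L)$,
$$Q(X+h)_\ell(r)\le Q(\widetilde X)_\ell(r)+C\lambda|TK_\ell|\quad\text{for all }\ell\text{ and }r. \tag{9}$$

**Step 4: absorb the error.** Take $s_0$ from Lemma A.2 with tolerance $\varepsilon/3$. Let $G$ be $\lambda^{5/4}$ times the matrix supplied by Lemma A.3. By (8),
$$\|G\|_2\le C\lambda^{-1/4},\qquad\lambda|TK_\ell|\le\lambda^{-1/4}\langle G,K_\ell\rangle.$$
Recall that $\rho\ge\eta/(1-\eta)$. For large $L$, we therefore have $\|G\|_2\le s_0$, and (9) implies $Q(X+h)\le Q(\widetilde X)+s_0v_G$. Since $\mathcal A$ is decreasing, Lemma A.2 gives
$$\mathbb P\{Q(X+h)\in\mathcal A\}\ge\mathbb P\{Q(\widetilde X)\in\mathcal A\}-2\varepsilon/3. \tag{10}$$

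**Step 5: average.** Conditioning on $\mathcal G$ multiplies the second bound in (7) by at most $(4/\delta)^2$. Together with (8), this verifies the hypotheses of Lemma A.4 for the conditional law of $\Delta$.

Since $U$ is independent of $\widetilde X$, the conditional average of $\mathbb P\{Q(\widetilde X)\in\mathcal A\}$ is at least $\mathbb P\{Q(X)\in\mathcal A\}-\varepsilon/3$ for large $L$, uniformly in $\mathcal A$. Averaging (10) proves (4). ∎

## D PROOFS OF THE MAIN RESULTS

*Proof of Theorem 3.1.* **Lower bound.** Fix $\delta\in(0,1)$, a scan, and an energy
$$R\le2(1-\delta)N\sqrt{\lambda/(\bar qL)}.$$
Let $P$ project onto the closed span of the ranges of the operators, and put $u_j=Pe_j$. The changes $\sqrt R\,e_j$ and $\sqrt R\,u_j$ give the same curves, and $\sum_j|u_j|^2\le\bar q$.

Put $p_j=|u_j|^2+\delta\bar q/N$ and $z=\sum_jp_j^{-1}$. By Cauchy–Schwarz, $z\ge N^2/\{(1+\delta)\bar q\}$. Draw $J$ with probabilities $1/(zp_j)$ and set $h=\sqrt R\,u_J$. Condition (C2) is trivial.

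Since $\langle u_j,Mu_j\rangle^2\le p_j|MPe_j|^2$,
$$\mathbb E\langle H_J,M\rangle^2\le\frac{R^2}z\|M\|_2^2\le\frac{4(1-\delta)\lambda}L\|M\|_2^2,$$
which is (C1). Moreover, $\sum_ju_j\otimes u_j\preceq I$ and $p_j\ge\delta\bar q/N$, so
$$\mathbb E(h\otimes h)\preceq\frac{(1+\delta)R}{\delta N}I\preceq\frac2\delta\sqrt{\frac\lambda{\bar qL}}\,I\preceq\frac2\delta\lambda^{-5}L^{-1}I.$$
The last step uses $\bar q\ge L\lambda^{11}$, and gives (C3). Apply Proposition A.1 and (5) with $\varepsilon<\beta-\alpha$. For large $L$, some $j$ has $\operatorname{Pow}(\sqrt R\,e_j)<\beta$.

**Upper bound.** Divide the $e_j$ into $L$ bands of size $\lfloor N/L\rfloor$ or $\lceil N/L\rceil$, and put $k=\lfloor\bar q/L\rfloor$. For every $m\ge k$, there is a rank-$k$ orthogonal projection on $\mathbb R^m$ with constant diagonal $k/m$ (Horn, 1954). Let $K_\ell$ be such a projection within band $\ell$, and take an orthonormal basis of its range as features.

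The feature dimension is $Lk\le q$. All traces equal $k$, so the statistic of Lemma A.5 is a constant multiple of the limiting equally weighted, trace-standardized maximum. Here $\sigma=\sqrt k$ and $\omega=1$, so
$$x=(1+\delta)^2(2+o(1))\sqrt{\bar q\lambda/L}.$$
For $h=\sqrt R\,e_j$, the band containing $j$ has $\langle h,K_\ell h\rangle\ge(1-o(1))R\bar q/N$. Lemma A.5, with $(B+1)\varepsilon\le1-\beta$, therefore gives power at least $\beta$ at
$$R=2(1+\delta)^4N\sqrt{\lambda/(\bar qL)}$$
for large $L$. Letting $\delta\downarrow0$ in both bounds proves (3). ∎

*Proof of Proposition 3.2.* Fix $\varepsilon=(\beta-\alpha)/3$ and take $s_0$ from Lemma A.2. Choose $M_0$ so that $\sup_r|\langle W(r),e_N\rangle|/\rho(r)\le M_0$ with probability at least $1-\varepsilon$. On this event, for $h=\sqrt R\,e_N$ and all $\ell,r$,
$$Q_\ell^h(r)-Q_\ell^0(r)\le\rho(r)^2k_{\ell N}(R+2M_0\sqrt R).$$
Let $G=s_0N^{-1/2}\sum_{j\le N}e_j\otimes e_j$. Then $\|G\|_2=s_0$ and $\langle G,K_\ell\rangle\ge s_0\sqrt N\,k_{\ell N}$.

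If $R\le s_0^2\sqrt N/2$ and $N$ is large, we obtain $Q^h\le Q^0+s_0v_G$ on the same event. Lemma A.2 with $\Sigma=I$ gives (4), with error $2\varepsilon$, for the point mass at $h$. Thus $\operatorname{Pow}(h)\le\alpha+2\varepsilon<\beta$. ∎

*Proof of Theorem 3.3.* Let $P_j$ project onto $\mathcal E_j$, and let $(e_{j,i})_i$ be an orthonormal basis of that space.

**Lower bound.** Suppose $R\le2(1-\delta)\sqrt{N\lambda/L}$. Draw $J$ uniformly and use independent uniform signs to define
$$h=(R/\sqrt{D_J})^{1/2}\sum_i\pm e_{J,i}.$$
Then $|h|^2=R\sqrt{D_J}$ and $H_j=RP_j/\sqrt{D_j}$. The $H_j$ are orthogonal with Hilbert–Schmidt norm $R$, so Bessel's inequality gives (C1).

Given $J=j$, the variance of $\langle h,Mh\rangle$ is at most $2R^2\|P_jMP_j\|_2^2/D_j$. Its average over $j$ is at most $8\lambda^{-10}L^{-1}\|M\|_2^2$, which gives (C2). Since $N\ge L$,
$$\mathbb E(h\otimes h)\preceq\frac R{N\lambda^{11/2}}I\preceq2\lambda^{-5}L^{-1}I,$$
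which gives (C3). Proposition A.1 and (5) prove the lower bound.

**Upper bound.** Divide the indices into $L$ groups of size at most $\lceil N/L\rceil$. Let $K_\ell$ be the sum of $P_j/\sqrt{D_j}$ over group $\ell$. We may take $\sigma^2=\lceil N/L\rceil$ and $\omega=\lambda^{-11/2}$. Each alternative satisfies $\langle h,K_\ell h\rangle=R$ in the channel containing it. Lemma A.5 completes the proof. ∎

*Proof of Corollary 3.4.* Put
$$w=\sqrt{\log n\,\log(2L)/L},\qquad D(s)=(n/w)^{2/(4s+1)}.$$
Then $\varrho_{n,L}(s)=D(s)^{-s}$ and $n\varrho_{n,L}(s)^2=w\sqrt{D(s)}$. Let $L'=\max(L,L_0)$, where the constant $L_0$ is large enough for the applications below. Repeating channels allows us to use $L'$ in place of $L$, and $\log L'/L'\asymp\log(2L)/L$.

(i) Let $P_{\le j}$ project onto $e_1,\dots,e_{2^j}$. Divide the $O(\log n)$ integers $j$ with $D(s_2)\le2^j\le2D(s_1)$ into $L$ nearly equal groups. Let $K_\ell$ be the sum of $2^{-j/2}P_{\le j}$ over group $\ell$. Then
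$$\|K_\ell\|_2^2=\sum_{j,j'\text{ in group }\ell}2^{-|j-j'|/2}=O(\log n/L),$$
and $\|K_\ell\|$ is polynomially small in $n$. Hence $x=O(w)$ in Lemma A.5.

Given $s$, choose $j$ with $D(s)\le2^j\le2D(s)$. If $f\in\mathcal S_s$ and $|f|\ge C\varrho_{n,L}(s)$, then
$$|P_{\le j}f|^2\ge(C^2-1)\varrho_{n,L}(s)^2.$$
Some channel therefore has $\langle h,K_\ell h\rangle\ge(C^2-1)w/\sqrt2$. For large $C$, Lemma A.5 shows that rejecting when $\Phi>1$ has the required level and power.

(ii) Use the spaces $\mathcal E_j=\operatorname{span}\{e_k:2^j\le k<2^{j+1}\}$ for which $D(s_2)\le2^j\le D(s_1)$. Their number is $N\asymp\log n$. For small $c_0$ and large $n$, we have $L'\le N$, and every dimension exceeds $(\log L')^{11}$.

Choose $s\in[s_1,s_2]$ with $D(s)=2^j$. If $c\le2^{-s_2}$, every $f\in\mathcal E_j$ of norm $c\varrho_{n,L}(s)$ lies in $\mathcal S_s$. The corresponding change has energy $R\sqrt{2^j}$ with $R=c^2w$.

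For small $c$, we have $R\le\sqrt{N\log L'/L'}$. The prior in the proof of Theorem 3.3 then satisfies (C1)–(C3) with $\delta=1/2$. By (4) with $\varepsilon<\beta-\alpha$, every level-$\alpha$ $L$-channel test has power below $\beta$ at one of these changes. ∎
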